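# THE BEST CORRELATION FOR CONFIDENCE INTERVALS IN REGRESSION THAT UTILIZE UNCERTAIN PRIOR INFORMATION

Claude

*Autonomous unpublished manuscript*

Running title: CORRELATION AND PRIOR INFORMATION

## Summary

In a normal linear regression model with $m$ residual degrees of freedom, we want a $1-\alpha$ confidence interval for a linear parameter $\theta$, and we suspect that a second linear parameter $\tau$ is zero. Let $\rho$ be the correlation between their least squares estimators. The computations of Kabaila & Giri suggest that the larger $|\rho|$ is, the more can be gained from this uncertain prior information. We ask which correlation is best.

We first prove that, at every confidence level of at least 91.7%, the $t$ interval that simply assumes $\tau=0$ has coverage at least $1-\alpha$ for all $\tau$ if and only if $\rho^2\le 1/(m+2)$. In exactly this range, uncertain prior information yields the same expected length at $\tau=0$ as certain information. We then prove that the least attainable expected length at $\tau=0$ is not monotone in $|\rho|$. We find its asymptotic form as $\alpha\to0$. This has a unique minimum in $\rho^2$, located at $1/2$ when $m=1$ and decreasing to 0 as $m$ grows. For $m=1$, monotonicity already fails at the 95% level. Finally, for a fixed tuning parameter, we find the limit as $\alpha\to0$ of the optimal value of the Kabaila–Giri weighted criterion. It does not depend on $\rho$.

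## 1. Introduction

Pratt (1961) showed that a confidence interval can be shortened at favoured parameter values without loss of coverage. Kabaila & Giri (2009) developed this idea for regression, with intervals that become the standard interval when the data are far from the favoured values. Later work includes an extension to vector restrictions (Kabaila & Tissera, 2013) and software (Mainzer & Kabaila, 2019). These intervals are found by numerical optimization.

We work with the model $\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\boldsymbol X$ is a known $n\times p$ matrix of rank $p<n$ and $\boldsymbol\varepsilon\sim N(\boldsymbol 0,\sigma^2\boldsymbol I_n)$. Both $\boldsymbol\beta$ and $\sigma^2$ are unknown. Let $\theta=\boldsymbol a^T\boldsymbol\beta$ and $\tau=\boldsymbol c^T\boldsymbol\beta-t_0$, for given linearly independent vectors $\boldsymbol a,\boldsymbol c$ and a given number $t_0$. The uncertain prior information is that $\tau=0$. Write $\hat\Theta$ and $\hat\tau$ for the least squares estimators, $\rho=\mathrm{Corr}(\hat\Theta,\hat\tau)$ and $m=n-p$.

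Kabaila & Giri (2009, Discussion 5.3) and Kabaila & Giri (2011, Section 4 and Remark 5.6) report that performance improves as $|\rho|$ increases. The evidence for this is computational, since the theorems of the latter paper concern $\rho=0$. Examples 1 and 2 of that paper also show that the statistician may be able to *choose* $\rho$, because the same prior information can be expressed through different parameters $\tau$. Which correlation, then, is best?

In Section 3 we solve the problem of minimizing the expected length at $\tau=0$ when $\rho^2\le1/(m+2)$. The solution rests on a new inequality for the doubly noncentral $F$ distribution. This distribution is routinely used to compute error rates when regressors are omitted (see e.g. Reiss, 2016). The closest result that we know is a known-variance inequality that Kaplan & Liu (2025) found numerically. It is a limiting case of ours (Remark 5.3).

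In Section 4 we show that a large correlation can be harmful, and we locate the best correlation for high confidence levels. There we maximize a tail coefficient over the nuisance parameter. This device appears in work on intervals based on a single observation (Blachman & Machol, 1987; Gerard, 2026). We combine it with a matching lower bound over all intervals of the Kabaila–Giri form.

## 2. Description of the confidence intervals and the criteria

Let $v_{11}=\mathrm{Var}(\hat\Theta)/\sigma^2$ and $v_{22}=\mathrm{Var}(\hat\tau)/\sigma^2$, and let $\hat\sigma^2$ be the usual unbiased estimator of $\sigma^2$. Put
$$k=m+1,\qquad \gamma=\frac{\tau}{\sigma\sqrt{v_{22}}},\qquad W=\frac{\hat\sigma}{\sigma},\qquad Z=\frac{\hat\tau}{\hat\sigma\sqrt{v_{22}}}.$$
Define $t(j)$ by $P(|t_j|>t(j))=\alpha$, where $t_j$ has Student's distribution with $j$ degrees of freedom. Throughout, $N$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$.

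For a measurable odd function $b$ and a measurable function $s:[0,\infty)\to(0,\infty)$, the interval of Kabaila & Giri (2009) is
$$J(b,s)=\big[\hat\Theta-\sqrt{v_{11}}\,\hat\sigma\,b(Z)\ \pm\ \sqrt{v_{11}}\,\hat\sigma\,s(|Z|)\big].$$
The standard interval has $b\equiv0$ and $s\equiv t(m)$. The coverage probability $c(\gamma)$ of $J(b,s)$ and its scaled expected length
$$e(\gamma;s)=\frac{E_\gamma\{W s(|Z|)\}}{t(m)E(W)}$$
are even functions of $\gamma$. We call $J(b,s)$ *valid* if $c(\gamma)\ge1-\alpha$ for all $\gamma$. We call it *reverting* if $b$ and $s$ are bounded and, for some finite $d$, we have $b(x)=0$ and $s(x)=t(m)$ for all $x\ge d$.

Kabaila & Giri (2011) use two criteria. The one in their Remark 5.6 has the optimal value
$$e^*_\ell(\rho)=\inf\Big\{e(0;s):\ J(b,s)\text{ is valid and reverting, and }\sup_\gamma e(\gamma;s)\le\ell\Big\},$$
where $1<\ell\le\infty$. The other, for a tuning parameter $\xi>0$, is
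$$C_\xi(s)=\xi\int_{-\infty}^\infty\{e(\gamma;s)-1\}\,d\gamma+e(0;s)-1 .$$
By their Appendix B, a reverting interval has
$$C_\xi(s)=\frac1{E(W)}\int_{-\infty}^\infty\Big\{\frac{s(|x|)}{t(m)}-1\Big\}\{\xi+L(x)\}\,dx, \tag{1}$$
where
$$L(x)=E\{W^2\phi(Wx)\}=(2\pi)^{-1/2}(1+x^2/m)^{-(m+2)/2}.$$
Let $C^*_\xi(\rho)$ be the infimum of $C_\xi(s)$ over the valid reverting intervals. Both optimal values are even in $\rho$. We do not fix $d$, and we do not restrict $b$ and $s$ to be splines.

**Example 1 ($2^3$ factorial experiment without replication).** In Example 1 of Kabaila & Giri (2011), the three-factor interaction is taken to be zero, so that $m=1$. The parameter of interest is $\theta=2(\beta_{23}-\beta_{13}-\beta_3)$, and the interactions $\beta_{12},\beta_{13},\beta_{23}$ are suspected to be zero. The coefficient estimators are independent with equal variances. The following choices of $\tau$ are therefore all available.

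| $\tau$ | $\beta_{12}$ | $\beta_{23}$ | $\beta_{23}-\beta_{13}+\sqrt{2/3}\,\beta_{12}$ | $\beta_{23}-\beta_{13}$ |
|---|---|---|---|---|
| $\rho^2$ | $0$ | $1/3$ | $1/2$ | $2/3$ |

That paper uses the first and last choices. We return to the other two below.

## 3. Performance for $\rho^2\le1/(n-p+2)$

Let $K$ be the usual $1-\alpha$ interval in the submodel $\tau=0$. It equals $J(b,s)$ with
$$b(x)=\rho x,\qquad s(x)=t(k)\sqrt{1-\rho^2}\,\sqrt{(m+x^2)/k}.$$
Its scaled expected length at $\gamma=0$ is $\kappa\sqrt{1-\rho^2}$, where
$$\kappa=\frac{t(k)E(\chi_k)/\sqrt k}{t(m)E(\chi_m)/\sqrt m}$$
and $\chi_j$ is the square root of a $\chi^2_j$ variable.

When $\tau\ne0$, the centre of $K$ is biased, but its variance estimator is inflated. The following theorem says exactly when the inflation compensates for the bias. We use the condition
$$t(k)^2\ge\frac{3k}{k+2}. \tag{2}$$
It holds for every $m$ when $1-\alpha\ge2\Phi(\sqrt3)-1=0.9167\ldots$.

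**Theorem 1.**

*(a) If (2) holds and $\rho^2\le1/(m+2)$, then the coverage probability of $K$ exceeds $1-\alpha$ for every $\gamma\neq0$. Hence $K$ is valid.*

*(b) If $\rho^2>1/(m+2)$, then $K$ is not valid for any $\alpha\in(0,1)$.*

*(c) If (2) fails and $\rho^2=1/(m+2)$, then $K$ is not valid.*

The proof is in Appendix B. The interval $K$ is not reverting, but its expected length at $\gamma=0$ can be approached by intervals that are. This leads to the next result, which is proved in Appendix C.

**Theorem 2.** *For all $m$, $\alpha$ and $\rho$,*
$$e^*_\infty(\rho)\ge\kappa\sqrt{1-\rho^2}.$$
*Under (2), equality holds if and only if $\rho^2\le1/(m+2)$.*

In Example 1, the choice $\tau=\beta_{23}$ lies exactly on the boundary. Deleting $\beta_{23}$ from the model, with no preliminary test, gives a 95% interval that is valid whatever the value of $\beta_{23}$. When $\beta_{23}=0$, its scaled expected length is $0.3071$.

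## 4. Performance for larger correlations

Define
$$M(\rho)=\max_{\gamma}\ \exp(-\gamma^2/2)\,E\big|\rho\gamma+\sqrt{1-\rho^2}\,N\big|^{k},\qquad \Psi_m(\rho)=\Big\{\frac{M(\rho)}{E|N|^k}\Big\}^{1/k}.$$

**Theorem 3.** *Fix $m\ge1$, $\rho\in(-1,1)$ and $\ell\in(1,\infty]$. Then*
$$\Psi_m(\rho)\le\liminf_{\alpha\to0}\frac{e^*_\ell(\rho)}{\kappa}\le\limsup_{\alpha\to0}\frac{e^*_\ell(\rho)}{\kappa}\le(1-\ell^{-m})^{-1/k}\,\Psi_m(\rho).$$
*In particular, $e^*_\infty(\rho)/e^*_\infty(0)\to\Psi_m(\rho)$ as $\alpha\to0$.*

The proof is in Appendix D. The formula has a simple interpretation. At a high confidence level, a good interval misses $\theta$ mainly when $\hat\tau$ and $\hat\sigma$ are both close to zero by accident. The chance of this is proportional to $\exp(-\gamma^2/2)$. Given $\hat\tau=0$, the standardized error of $\hat\Theta$ is $N(-\rho\gamma,1-\rho^2)$. Increasing $|\rho|$ lowers this variance but raises this bias. The next theorem shows where the two effects balance.

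**Theorem 4.** *Let $\mu(z)=E|z+N|^k$, and define $\rho^*_m>0$ by*
$$(\rho^*_m)^2=1-\frac1k\,\max_{z>0}\Big\{\frac{\mu'(z)}{\mu(z)}\Big\}^2 .$$

*(a) The function $\Psi_m$ is strictly decreasing on $[0,\rho_m^*]$ and strictly increasing on $[\rho^*_m,1)$. Also $(\rho_m^*)^2>1/(m+2)$.*

*(b) We have $(\rho^*_1)^2=1/2$, and $\rho^*_m$ decreases strictly to 0 as $m\to\infty$.*

For $m=1$,
$$\Psi_1^2(\rho)=\begin{cases}1-\rho^2&\text{for }\rho^2\le1/3,\\[2pt] 2\rho^2\exp\{1/(2\rho^2)-3/2\}&\text{for }\rho^2\ge1/3.\end{cases}$$
Thus $\Psi_1$ falls from 1 to $0.779$ and then rises to $0.858$. In Example 1, when $\alpha$ is small, the third choice of $\tau$ gives a smaller value of $e^*_\infty$ than the more highly correlated fourth choice.

The reversal also occurs when the maximum scaled expected length must be close to 1.

**Corollary 1.** *Let $\ell>1$ and $0<\rho'<\rho''<1$. For every sufficiently large $m$ there is an $\alpha_0>0$ such that*
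$$e^*_\ell(\rho')<e^*_\infty(\rho'')\le e^*_\ell(\rho'')\qquad\text{for all }\alpha<\alpha_0 .$$

Theorem 4 and this corollary are proved in Appendix E. The next theorem, proved in Appendix F, shows that an extreme confidence level is not needed.

**Theorem 5.** *Let $m=1$ and $1-\alpha=0.95$. Then*
$$e^*_\infty(1/\sqrt3)<0.3072\qquad\text{and}\qquad\liminf_{|\rho|\to1}e^*_\infty(\rho)>0.3097 .$$
*Moreover, for all sufficiently large $\ell$, all sufficiently small $\xi>0$ and all $|\rho|$ sufficiently close to 1,*
$$e^*_\ell(1/\sqrt3)<e^*_\ell(\rho)\qquad\text{and}\qquad C^*_\xi(1/\sqrt3)<C^*_\xi(\rho).$$

It remains to consider a fixed $\xi>0$. Here the prior information stays useful as $\alpha\to0$, but the correlation ceases to matter.

**Theorem 6.** *Fix $m\ge1$ and $\xi>0$, and let $g(x)=\{1+L(x)/\xi\}^{-1/(m+2)}$. For every $\rho\in(-1,1)$,*
$$\lim_{\alpha\to0}C^*_\xi(\rho)=\frac1{E(W)}\int_{-\infty}^\infty\Big[\{\xi+L(x)\}\{g(x)-1\}+\frac\xi k\{g(x)^{-k}-1\}\Big]dx<0. \tag{3}$$
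*The limit is unchanged if we require that $b\equiv0$.*

The proof is in Appendix G.

## 5. Remarks

*Remark 5.1* Theorem 1 extends to a submodel defined by $q$ restrictions, where $\boldsymbol a$ and the $q$ restriction vectors are linearly independent. Take $k=m+q$, and let $\rho$ be the multiple correlation of $\hat\Theta$ with the $q$ estimated restrictions. If the denominator of the $F$ statistic in Appendix B has noncentrality $\gamma^2$, then the numerator has noncentrality at most $\gamma^2\rho^2/(1-\rho^2)$, with equality in one direction. Under (2), the submodel interval is therefore valid if and only if $\rho^2\le1/(k+1)$.

*Remark 5.2* Let $\theta$ and $\tau$ be the coefficients of two regressors. Then $-\rho$ is the cosine of the angle between these regressors after the other $p-2$ have been projected out. The residual space has dimension $m+2$, so a uniformly random direction gives $E(\rho^2)=1/(m+2)$. Thus omitting a regressor is always safe precisely when it is no more collinear with the regressor of interest than a random one would be on average.

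*Remark 5.3* In Theorem 1(a), fix $t(k)=z\ge\sqrt3$, put $\rho^2=1/(k+1)$ and $\gamma^2=k\delta^2$, and let $k\to\infty$. This gives
$$P\big(|N+\delta|>z\sqrt{1+\delta^2}\big)\le P(|N|>z)\qquad\text{for all }\delta .$$
Apart from strictness, this is the coverage inequality in Theorem 1 of Kaplan & Liu (2025), which they obtain by numerical study for levels of at least 91.7%.

*Remark 5.4* The reversal depends on $\sigma$ being unknown. If $\sigma$ is known, we can add independent normal noise to $\hat\tau$, which divides $\rho$ and $\gamma$ by the same factor. Up to this rescaling of $\gamma$, any coverage and length functions attainable at one correlation are then attainable, by a randomized interval, at every larger one.

*Remark 5.5* Our results do not conflict with the numerical values reported by Kabaila & Giri (2011). We have not shown that a reversal occurs at the 95% level for their choices $\xi=0.15$ or $\ell=1.0308$. Nor have we found $e^*_\infty(\rho)$ exactly for fixed $\alpha$ when $\rho^2>1/(m+2)$.

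## 6. Conclusion

At confidence levels of at least 91.7%, uncertainty about the prior information costs nothing in expected length at $\tau=0$ if and only if $\rho^2\le1/(n-p+2)$. Beyond this range, more correlation need not help, under either of the two criteria. At high confidence levels, the least expected length at $\tau=0$ is obtained, to first order, at a squared correlation of at most $1/2$.

## Appendix A: Canonical form and a lemma

Let
$$G=\frac{\hat\Theta-\theta}{\sigma\sqrt{v_{11}}},\quad H=\frac{\hat\tau}{\sigma\sqrt{v_{22}}},\quad D=G-\rho H,\quad R=\sqrt{mW^2+H^2},\quad V=\frac DR .$$
Then $H\sim N(\gamma,1)$, $D\sim N(-\rho\gamma,1-\rho^2)$ and $W$ are independent, and $Z=H/W$. We have $\theta\in J(b,s)$ if and only if $V\in A(Z)$, where
$$A(x)=\Big[\frac{b(x)-\rho x}{\sqrt{m+x^2}}\pm h(x)\Big],\qquad h(x)=\frac{s(|x|)}{\sqrt{m+x^2}}.$$
When $\gamma=0$, the variables $D$, $R$ and $Z$ are independent, and $R$ has density $B_ky^{k-1}\exp(-y^2/2)$ for a constant $B_k$. Since $Ws(|Z|)=Rh(Z)$,
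$$e(0;s)=\kappa\,\bar h/h_0,\qquad\text{where }\ \bar h=E_0\,h(Z),\quad h_0=t(k)/\sqrt k. \tag{4}$$

Let $\omega=x/\sqrt{m+x^2}$, and let $f_\gamma$ be the density of $D$. The likelihood ratio of $(H,W)$ relative to $\gamma=0$ is $\exp(\gamma H-\gamma^2/2)$. With respect to $P_0(Z\in dx)\,dv$, the pair $(Z,V)$ therefore has density
$$p_\gamma(x,v)=B_k\int_0^\infty y^k\exp\Big(-\frac{y^2}2+\gamma\omega y-\frac{\gamma^2}2\Big)f_\gamma(yv)\,dy. \tag{5}$$

**Lemma 1.** *Suppose that $\inf_\gamma c(\gamma)>1-\alpha$, and that $b(x)=0$ and $s(x)=T>t(m)$ for all $x\ge d_1>0$. For all sufficiently large $d$, resetting $s$ to $t(m)$ on $[d,\infty)$ gives a valid interval.*

*Proof.* For $d_2>2d_1$, let
$$\mathcal E_1=\{|Z|<d_1\},\qquad \mathcal E_2=\{t(m)W<|G|<TW,\ d_1<|Z|<d_2\}.$$
If $d\ge d_2$, the new interval can miss $\theta$ only on $\mathcal E_1\cup(\{|G|>t(m)W\}\setminus \mathcal E_2)$. Its non-coverage probability is thus at most $\alpha+P_\gamma(\mathcal E_1)-P_\gamma(\mathcal E_2)$.

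Write $W=\|\boldsymbol S\|/\sqrt m$ with $\boldsymbol S\sim N(\boldsymbol0,\boldsymbol I_m)$. Both events are open cones for the Gaussian vector $(G,H,\boldsymbol S)$, whose mean is $\gamma(0,1,\boldsymbol 0)$. By the standard Gaussian tail estimate,
$$\gamma^{-2}\log P_\gamma(\mathcal E_i)\to-\delta_i^2/2\qquad\text{as }|\gamma|\to\infty,$$
where $\delta_i$ is the Mahalanobis distance from $(0,1,\boldsymbol0)$ to $\mathcal E_i$. Clearly $\delta_1>0$. The points with $H=1$, $W=2/d_2$ and $G=(t(m)+T)/d_2$ lie in $\mathcal E_2$, so $\delta_2\to0$ as $d_2\to\infty$.

We can therefore fix $d_2$ and $\gamma_0$ such that $P_\gamma(\mathcal E_1)\le P_\gamma(\mathcal E_2)$ for $|\gamma|\ge\gamma_0$. For $|\gamma|\le\gamma_0$, resetting $s$ changes the coverage by at most $P_\gamma(|Z|\ge d)$, which tends to 0 uniformly as $d\to\infty$. ∎

## Appendix B: Proof of Theorem 1

Put
$$\nu_1=\tfrac12,\quad \nu_2=\tfrac k2,\qquad r_1=\rho^2=1-r_2,\qquad x_1=\frac{t(k)^2}{k+t(k)^2}=1-x_2,\qquad\lambda=\frac{\gamma^2}{2(1-\rho^2)}.$$
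Condition (2) is equivalent to $x_1\ge3/(k+5)$.

The variables $Q_1=D^2/(1-\rho^2)$ and $Q_2=R^2$ are independent, and $Q_i$ is chi-squared with $2\nu_i$ degrees of freedom and noncentrality $2r_i\lambda$. The interval $K$ misses $\theta$ when $Q_1/(Q_1+Q_2)>x_1$. This has probability
$$\Pi(\lambda)=E\,p(\nu_1+N_1,\nu_2+N_2),\qquad p(i,j)=P\{\mathrm{Beta}(i,j)>x_1\},$$
where the $N_i$ are independent Poisson variables with means $r_i\lambda$. Note that $\Pi(0)=\alpha$.

The standard recurrences for the incomplete beta function are
$$p(i+1,j)-p(i,j)=\frac{x_1^ix_2^j\,\Gamma(i+j)}{\Gamma(i+1)\Gamma(j)},\qquad p(i,j+1)-p(i,j)=-\frac{x_1^ix_2^j\,\Gamma(i+j)}{\Gamma(i)\Gamma(j+1)}.$$
Define
$$F_\nu(z)=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(\nu+j)},\qquad y_i(z)=r_i\,\frac{F_{\nu_i+1}(r_ix_iz)}{F_{\nu_i}(r_ix_iz)}.$$
Differentiate the Poisson mixture, apply the recurrences and write $\Gamma(i+j)$ as Euler's integral. This gives
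$$\Pi'(\lambda)=x_1^{\nu_1}x_2^{\nu_2}\int_0^\infty w^{\nu_1+\nu_2-1}\exp(-\lambda-w)\,\{y_1(\lambda w)-y_2(\lambda w)\}\prod_{i=1}^2F_{\nu_i}(r_ix_i\lambda w)\,dw. \tag{6}$$
Since $y_i(0)=r_i/\nu_i$, we have $\Pi'(0)>0$ when $\rho^2>1/(k+1)$. This proves (b).

Now let $\rho^2=1/(k+1)$, so that $y_1(0)=y_2(0)=y_0$, where $y_0=2/(k+1)$. The identities $F_\nu'=F_{\nu+1}$ and $F_\nu=\nu F_{\nu+1}+zF_{\nu+2}$ give the Riccati equations
$$zy_i'=\nu_i(y_0-y_i)-x_izy_i^2\qquad(i=1,2). \tag{7}$$
In particular $y_i'(0)=-x_iy_0^2/(\nu_i+1)$. If $x_1<3/(k+5)$, then $y_1'(0)>y_2'(0)$, so (6) gives $\Pi'(0)=0<\Pi''(0)$. This proves (c).

Suppose instead that $x_1\ge3/(k+5)$. Since $F_{1/2}(z)=\cosh(2\sqrt z)/\sqrt\pi$, putting $v=2\sqrt{r_1x_1z}$ and $u=\tanh v$ gives
$$y_1=y_0u/v,\qquad x_1zy_1^2=y_0u^2/2 .$$
For $z>0$,
$$v=\sum_{j\ge0}\frac{u^{2j+1}}{2j+1}>\sum_{j\ge0}\frac{u^{2j+1}}{3^j}=\frac u{1-u^2/3}.$$
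Hence $y_0-y_1>y_0u^2/3=\frac23x_1zy_1^2$. Let $\Delta=y_2-y_1$. Subtracting the equations (7), we obtain
$$z\Delta'+\{\nu_2+x_2z(y_1+y_2)\}\Delta=\frac{k-1}2(y_0-y_1)+(2x_1-1)zy_1^2>\Big\{\frac{(k+5)x_1}3-1\Big\}zy_1^2\ge0 .$$
So the function $z^{\nu_2}\exp\{x_2\int_0^z(y_1+y_2)\}\,\Delta(z)$ is strictly increasing, and it vanishes at 0. Thus $\Delta(z)>0$ for $z>0$. By (6), $\Pi$ is strictly decreasing, which proves (a) for $\rho^2=1/(k+1)$.

Finally, reducing $\rho^2$ at fixed $\gamma$ leaves the law of $Q_2$ unchanged and makes $Q_1$ stochastically smaller. This completes the proof of (a). ∎

## Appendix C: Proof of Theorem 2

The lower bound is a Neyman–Pearson argument, as in Pratt (1961). When $\gamma=0$, the variable $V$ is independent of $Z$ and has an even density $f$ that is strictly decreasing on $[0,\infty)$. Let $h_\rho=h_0\sqrt{1-\rho^2}$. The interval $K$ corresponds to $A_0=[-h_\rho,h_\rho]$. For any $J(b,s)$,
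$$2f(h_\rho)(\bar h-h_\rho)-\{c(0)-(1-\alpha)\}=E_0\int_{A(Z)\triangle A_0}|f(v)-f(h_\rho)|\,dv. \tag{8}$$
Every valid interval therefore has $\bar h\ge h_\rho$. By (4), this is the stated inequality.

Suppose that equality holds in the theorem. Then the right-hand side of (8) tends to 0 along some sequence of valid intervals. By (5), the law of $(Z,V)$ under any $\gamma$ is absolutely continuous with respect to $|f(v)-f(h_\rho)|\,P_0(Z\in dx)\,dv$. Hence $P_\gamma\{V\in A(Z)\triangle A_0\}\to0$ along this sequence, and so $K$ is valid. Theorem 1(b) now gives $\rho^2\le1/(m+2)$.

Conversely, suppose that (2) holds and $\rho^2\le1/(m+2)$. Take $\alpha'<\alpha$, and choose $T>t(m)$ such that $P(|t_m|>T)<\alpha-\alpha'$. When $|Z|<d_1$, use the submodel interval of level $1-\alpha'$. Otherwise use $b=0$ and $s=T$. By Theorem 1(a), the non-coverage probability is at most $\alpha'+P(|t_m|>T)<\alpha$.

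Lemma 1 turns this into a valid reverting interval. Its value of $e(0;s)$ exceeds that of the level $1-\alpha'$ submodel interval by at most
$$T\,E_0\{W\,1(|Z|\ge d_1)\}/\{t(m)E(W)\}.$$
Let $d_1\to\infty$ and then $\alpha'\uparrow\alpha$. ∎

## Appendix D: Proof of Theorem 3

Write $M=M(\rho)$.

*Upper bound.* Regard $\omega$ as a random variable with its distribution under $\gamma=0$. For $\eta>0$,
$$\eta^kP_\gamma(|V|>\eta)=B_k\,E_\gamma\int_0^{|D|}y^{k-1}E_0\exp\Big(-\frac{y^2}{2\eta^2}+\frac{\gamma\omega y}\eta-\frac{\gamma^2}2\Big)dy.$$
As $\eta\to\infty$, this converges to $(B_k/k)\exp(-\gamma^2/2)E_\gamma|D|^k$, uniformly for bounded $\gamma$. We may take $|D|\le|\gamma|+|N|$. So for $\eta\ge2$ the expression is at most
$$(B_k/k)\,E\big[(|\gamma|+|N|)^k\exp\{-(|\gamma|-|N|)_+^2/8\}\big],$$
which tends to 0 as $|\gamma|\to\infty$. Consequently
$$\sup_\gamma P_\gamma(|V|>\eta)\sim\frac{B_kM}{k\eta^k}\quad(\eta\to\infty),\qquad\alpha\sim\frac{B_kE|N|^k}{kh_0^k}\quad(\alpha\to0), \tag{9}$$
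where the second relation comes from the case $\rho=\gamma=0$.

Let $\ell<\infty$ and $\epsilon>0$. Put $\eta=(1+\epsilon)(1-\ell^{-m})^{-1/k}\Psi_m(\rho)h_0$, and take
$$b\equiv0,\qquad s(x)=\min\{(\eta+1)\sqrt{m+x^2},\ \ell\,t(m)\}.$$
Since $|G|\le|D|+R$, the non-coverage probability is at most
$$\sup_\gamma P_\gamma(|V|>\eta)+P\{|t_m|>\ell\,t(m)\}\sim\alpha\{(1+\epsilon)^{-k}(1-\ell^{-m})+\ell^{-m}\}.$$
This is less than $\alpha$ for small $\alpha$. Lemma 1, with $T=\ell\,t(m)$, gives a valid reverting interval with $\sup_\gamma e(\gamma;s)\le\ell$ and $\bar h\le\eta+1$. The upper bound follows from (4) on letting $\epsilon\to0$. For $\ell=\infty$, use $e^*_\infty\le e^*_\ell$ and let $\ell\to\infty$.

*Lower bound.* Let $\gamma$ attain the maximum that defines $M$, and put $\bar p=(p_\gamma+p_{-\gamma})/2$. Replace $y$ by $y/|v|$ in (5), and use $f_{-\gamma}(y)=f_\gamma(-y)$. By dominated convergence,
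$$|v|^{k+1}\bar p(x,v)\to B_kM/2\qquad\text{as }|v|\to\infty,$$
uniformly in $\omega\in[-1,1]$. Also, $\bar p$ is a positive continuous function of $(\omega,v)$. So for each $\epsilon\in(0,1)$ there is a constant $v_1$, not depending on $\alpha$, such that
$$\bar p(x,v)\ge\tfrac12(1-\epsilon)B_kM\,(|v|+v_1)^{-k-1}\qquad\text{for all }x,v.$$
Among sets of measure $2h$, the interval $[-h,h]$ maximizes the integral of the right-hand side. Every valid $J(b,s)$ therefore satisfies
$$\alpha\ge E_0\int_{A(Z)^c}\bar p(Z,v)\,dv\ge\frac{(1-\epsilon)B_kM}{k}E_0\big[\{h(Z)+v_1\}^{-k}\big]\ge\frac{(1-\epsilon)B_kM}{k(\bar h+v_1)^k},$$
where the last step is Jensen's inequality. Together with (4) and (9), this gives the lower bound.

The final assertion follows because $e^*_\infty(0)=\kappa$ for small $\alpha$, by Theorem 2. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Gaussian integration by parts gives $\mu''+z\mu'=k\mu$. So $u=\mu'/\mu$ satisfies $u(0)=0$, $u>0$ on $(0,\infty)$, and
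$$u'=k-u^2-zu,\qquad u''=-(2u+z)u'-u. \tag{10}$$
By the first equation, $u$ cannot increase on all of $(0,\infty)$. By the second, $u''<0$ at every $z>0$ where $u'\ge0$. Hence $u'$ has exactly one positive zero $z^*$. The function $u$ is increasing and strictly concave before $z^*$, and strictly decreasing after it. It follows that $u(z)/z$ decreases strictly from $k$ to 0.

Put $r=\rho^2>0$. The substitution $z=|\rho\gamma|/\sqrt{1-r}$ gives
$$\log M=\frac k2\log(1-r)+\max_{z\ge0}\Big\{\log\mu(z)-\frac{(1-r)z^2}{2r}\Big\}.$$
If $r\le1/(k+1)$, the maximum is at $z=0$, and $\Psi_m=\sqrt{1-r}$. Otherwise the unique maximizer $z=z(r)$ solves $u(z)/z=(1-r)/r$. It increases continuously from 0 to $\infty$ as $r$ goes from $1/(k+1)$ to 1. At this maximizer,
$$k-u'=u^2+zu=\frac{(1-r)z^2}{r^2}=\frac{u^2}{1-r}. \tag{11}$$
Therefore
$$\frac{d}{dr}\log M=-\frac k{2(1-r)}+\frac{z^2}{2r^2}=-\frac{u'(z(r))}{2(1-r)}. \tag{12}$$
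This derivative changes sign once, from negative to positive, at the value $r^*$ for which $z(r^*)=z^*$. By (11), $1-r^*=u(z^*)^2/k$. Thus $r^*=(\rho^*_m)^2$, and (a) is proved.

For $m=1$ we have $\mu(z)=1+z^2$. So $\max u=1$ and $r^*=1/2$. In general, $U_k(y)=k^{-1/2}u(k^{-1/2}y)$ solves
$$U_k'=1-U_k^2-yU_k/k,\qquad U_k(0)=0 .$$
The comparison theorem for differential equations gives $U_k<U_{k+1}<\tanh$ on $(0,\infty)$. Continuous dependence on parameters gives $U_k\to\tanh$ pointwise. Hence $1-r^*=\max U_k^2$ increases strictly to 1, which proves (b). ∎

*Proof of Corollary 1.* We have $1-\ell^{-m}\to1$ as $m\to\infty$. By Theorem 3, it is therefore enough to show that $\liminf_{m\to\infty}M(\rho'')/M(\rho')>1$.

Take $m$ so large that $\rho^*_m<\rho'$, and let $w=-u'$. By (10),
$$w'=(2u+z)\Big(\frac u{2u+z}-w\Big),\qquad w(z^*)=0 .$$
The ratio $u/(2u+z)$ is decreasing in $z$, and equals $(1-r)/(2-r)$ at $z(r)$. Solving this linear equation, and using $2u+z\ge z$, we get
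$$w(z(r))\ge\frac{1-r}{2-r}\Big[1-\exp\Big\{-\frac{z(r)^2-z^{*2}}2\Big\}\Big]\qquad\text{for }r>r^*.$$
By (11), $z(r)^2\ge kr^2$ for $r>r^*$, while $z^{*2}=kr^{*2}/(1-r^*)=o(k)$. The factor in square brackets thus tends to 1, uniformly for $r\ge\rho'^2$. By (12),
$$\liminf_{m\to\infty}\ \log\frac{M(\rho'')}{M(\rho')}\ge\frac{\rho''^2-\rho'^2}4>0 .\qquad∎$$

## Appendix F: Proof of Theorem 5

Here (4) reads $e(0;s)=\pi\bar h/\{2t(1)\}$, with $t(1)=12.7062\ldots$. By Theorem 2, the infimum of $\bar h$ at $\rho^2=1/3$ is $t(2)/\sqrt3=2.4841\ldots$. This gives the first bound.

For the second bound we may let $\rho\to-1$. Take $\gamma=\pm1.2$ with equal probabilities. For each sign, $D\to\gamma$ in probability, and $D$ is independent of $(Z,R)$. By Scheffé's lemma, the law of $(Z,\delta/R)$ is continuous in total variation at each $\delta\ne0$. Hence the law of $(Z,V)$ converges in total variation to that of $(Z,\gamma/R)$. With respect to $P_0(Z\in dx)\,dv$, the limiting mixture has density
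$$\frac{j(1/|v|,\ \omega\,\mathrm{sgn}\,v)}{2\Lambda},\qquad j(y,\omega)=18y^3\exp(-0.72y^2+1.44\,\omega y),$$
where $\Lambda=12.5\exp(0.72)<25.681$.

We will show that, for every bounded interval $A$ and every $\omega\in[-1,1]$,
$$\mathcal L:=|A|+\int_{A^c}j(1/|v|,\ \omega\,\mathrm{sgn}\,v)\,dv\ge7.58. \tag{13}$$
Averaging (13) over $Z$ gives, uniformly over valid intervals,
$$\bar h\ge3.79-0.05\Lambda-o(1)\ge2.5059-o(1).$$
This implies the second bound.

Put $q(y,\omega)=\int_0^yj(w,\omega)w^{-2}dw$, which is increasing in both arguments. We first prove that
$$1/y+q(y,\omega)\ge3.79+0.52\,\omega\qquad\text{for }0<y\le\infty,\ |\omega|\le1. \tag{14}$$
Jensen's inequality, for the density $2w/y^2$ on $[0,y]$, gives
$$q(y,\omega)\ge9y^2\exp(-0.36y^2+0.96\,\omega y). \tag{15}$$

*The case $y\le1/2$.* Use (15) and the inequality $z\ge\frac43\{1+\log(3z/4)\}$. The left-hand side of (14) is then at least
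$$F(y,\omega)=1/y+\tfrac43\{1+\log(6.75y^2)\}-0.48y^2+1.28\,\omega y .$$
This is affine in $\omega$ and convex in $y\in(0,1/2]$. We have
$$F(\tfrac12,-1)=3.2709\ldots,\quad F_y(\tfrac12,-1)<0,\qquad F(\tfrac13,1)=4.3230\ldots,\quad F_y(\tfrac13,1)=-0.04 .$$
The tangent lines at these points give $F(y,-1)>3.27$ and $F(y,1)>4.31$, and (14) follows.

*The case $y\ge1/2$.* By Jensen's inequality again,
$$\frac{\partial q}{\partial\omega}\ge25.92\int_0^{1/2}w^2\exp(-0.72w^2-1.44w)\,dw\ge1.08\exp(-0.648)>0.52. \tag{16}$$
So it is enough to show that $Q(y)=1/y+q(y,-1)\ge3.27$. Direct integration gives
$$q(y,-1)=12.5\{1-\exp(-0.72y^2-1.44y)\}-15\,\frac{\Phi(1.2+1.2y)-\Phi(1.2)}{\phi(1.2)}.$$
Hence $Q(1/2)=3.304\ldots$ and $Q(\infty)=3.611\ldots$. Now $Q'(y)=\{j(y,-1)-1\}/y^2$. The function $j(\cdot,-1)$ is log-concave, with $j(0.5,-1)>0.91$ and $j(0.55,-1)>1$. On $[0.5,0.55]$ we therefore have
$$Q\ge3.304-0.09(2-1/0.55)>3.28.$$
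Beyond $0.55$, the function $Q$ first increases and then decreases to $Q(\infty)$. This proves (14).

We now prove (13). If $A=[-v_2,v_1]$ contains 0, then (14) gives
$$\mathcal L=\{v_1+q(1/v_1,\omega)\}+\{v_2+q(1/v_2,-\omega)\}\ge7.58.$$
Otherwise, by symmetry, we may suppose that $A=[v_0,v_1]\subset(0,\infty)$. If $\omega\le0.1$, then (15) gives
$$\mathcal L\ge q(\infty,-\omega)\ge q(1.5,-0.1)\ge20.25\exp(-0.954)>7.58.$$
If $\omega>0.1$, then $j(3,\omega)>1$. Among subsets of $(0,\infty)$, the value of $\mathcal L$ is minimized by $\{v>0:j(1/v,\omega)\ge1\}$, which is an interval containing $1/3$. We may therefore suppose that $v_0\le1/3$. By (14) and (16),
$$\begin{aligned}\mathcal L&\ge q(\infty,-\omega)+\{v_1+q(1/v_1,\omega)\}-v_0\\&\ge\{3.61+0.52(1-\omega)\}+\{3.79+0.52\,\omega\}-\tfrac13>7.58 .\end{aligned}$$
This proves (13).

For the last assertion, fix a valid reverting interval for $\rho=1/\sqrt3$ with $e(0;s)<0.308$. It has $\sup_\gamma e(\gamma;s)\le\ell$ for large $\ell$, and $C_\xi(s)<0.309-1$ for small $\xi$. When $|\rho|$ is close to 1, every valid reverting interval has $e(0;s)>0.3097$. It also has $C_\xi(s)\ge e(0;s)-1$, as is shown after (17) below. ∎

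## Appendix G: Proof of Theorem 6

Write $t=t(m)$, so that $t\to\infty$ as $\alpha\to0$.

*Lower bound.* Following Kabaila, Giri & Leeb (2010), we integrate the coverage constraint over $\gamma$. Integrating the density of $(G,H)$ over $\gamma$ leaves the $N(0,1)$ density of $G$. Among intervals of a given length, the one centred at 0 has the greatest $N(0,1)$ probability. So, by Fubini's theorem, every valid reverting interval satisfies
$$\begin{aligned}0\le\int\{c(\gamma)-(1-\alpha)\}\,d\gamma&\le2\int_{-d}^dE\big[W\{\Phi(Ws(|x|))-\Phi(Wt)\}\big]dx\\&=2\int_{-d}^d\int_t^{s(|x|)}L(y)\,dy\,dx.\end{aligned} \tag{17}$$
Since $L$ is decreasing on $[0,\infty)$, this implies that $\int\{s(|x|)-t\}dx\ge0$. Hence $C_\xi(s)\ge e(0;s)-1$, as used in Appendix F.

From (1) and (17),
$$\begin{aligned}E(W)\,C_\xi(s)&\ge\int\!\int_1^{s(|x|)/t}\Big\{\xi+L(x)-\xi\frac{L(ty)}{L(t)}\Big\}dy\,dx\\&\ge-\int\!\int_0^1\Big\{\xi+L(x)-\xi\frac{L(ty)}{L(t)}\Big\}_+dy\,dx .\end{aligned}$$
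The last integrand is at most $L(x)$, and $L(ty)/L(t)\to y^{-k-1}$. By dominated convergence, the bound tends to
$$-\int\!\int_{g(x)}^1\{\xi+L(x)-\xi y^{-k-1}\}\,dy\,dx<0 .$$
This is $E(W)$ times the expression in (3).

*Upper bound.* Fix $d_1>0$ and $\epsilon\in(0,1)$. Put $d_2=3d_1/g(0)$, and define $d$ by
$$(d-d_2)\{1-(1+\epsilon)^{-k}\}=(1+\epsilon)\int_0^{d_1}\{g(x)^{-k}-1\}\,dx. \tag{18}$$
Take $b\equiv0$. Let $s/t$ equal $g$ on $[0,d_1)$, equal $1+\epsilon$ on $[d_2,d)$, and equal 1 elsewhere. By (1), $C_\xi(s)$ does not depend on $\alpha$. By (18), it tends to the expression in (3) as $\epsilon\to0$ and then $d_1\to\infty$. It remains to show that this interval is valid for all large $t$.

Up to a positive factor that does not depend on $(x,y)$, the density of $(G/W,Z)$ at $(ty,x)$ is
$$S^{-k-1}\int_0^\infty w^k\exp\Big(-\frac{w^2}2+\frac{\gamma uw}{\sqrt{1-\rho^2}}\Big)dw,$$
where
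$$S^2=t^2y^2-2\rho tyx+x^2+m(1-\rho^2),\qquad u=(x-\rho ty)/S.$$
Put $\zeta=t(u+\rho)/(1-\rho^2)$. Pairing $(x,y)$ with $(-x,-y)$ gives
$$c(\gamma)-(1-\alpha)=\Big(\iint_{\Omega_+}-\iint_{\Omega_-}\Big)\psi(\zeta)\,(t/S)^{k+1}dx\,dy.$$
Here $\psi$ is a positive convex function that depends on $\gamma$ and $t$, and
$$\Omega_+=\{d_2\le|x|<d,\ 1<y<1+\epsilon\},\qquad\Omega_-=\{|x|<d_1,\ g(x)<y<1\}.$$

As $t\to\infty$, we have $t/S\to1/y$ and $\zeta\to x/y$, uniformly on these sets. Put $\zeta_0=1.25\,d_1/g(0)$. For large $t$, we have $|\zeta|<\zeta_0$ on $\Omega_-$ and $|\zeta|>\zeta_0$ on $\Omega_+$.

Let $l_0+l_1\zeta$ be the line that agrees with $\psi$ at $\pm\zeta_0$. By convexity, this line lies above $\psi$ on $\Omega_-$ and below it on $\Omega_+$. By positivity, $|l_1|<l_0/\zeta_0$. Hence
$$c(\gamma)-(1-\alpha)\ge l_0\Big(I_0-\frac{|I_1|}{\zeta_0}\Big),\qquad I_i=\Big(\iint_{\Omega_+}-\iint_{\Omega_-}\Big)\zeta^i\,(t/S)^{k+1}dx\,dy.$$
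Neither $I_0$ nor $I_1$ depends on $\gamma$. By (18), $I_0$ has a positive limit. By symmetry in $x$, $I_1\to0$. The interval is therefore valid for all large $t$. ∎
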